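# Minimax Recovery of Centre Partitions from Summaries, With and Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debaly, Ethier, Neumann and Camirand Lemyre proved that a fixed number of independent centres can be grouped consistently from their summaries, by repeating Cochran-type tests on bootstrap resamples. We determine the minimax probability of error for this problem, up to constant factors, for $K$ centres, at most $L$ blocks ($3\le L\le K$) and every separation, in fixed dimension. We do so for independent centres and also under arbitrary unknown dependence, a case those authors left open. With a common covariance, the critical squared separation is, to first order, $\max(8\log K,16\log L)$ under independence and $8(\sqrt{\log K}+\sqrt{\log L})^2$ without it. The bounds are precise enough to give necessary and sufficient conditions for consistency. They are attained by sequential algorithms that use no resampling and know neither the number of blocks, their sizes nor the separation. The guarantees allow non-Gaussian estimators and estimated, centre-specific covariances.

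## 1 Introduction

Hospitals, registries and other data holders often may not release individual records. A joint analysis must then work from one estimate and one covariance matrix per centre. These can be combined efficiently when all centres share a parameter (Lin and Xi, 2011), and homogeneity can be checked by tests in the tradition of Cochran (1954). When it fails, one may look for a majority parameter (Guo et al., 2025) or fuse centres through a penalty (Chen et al., 2024).

Debaly et al. (2025) ask for the whole partition of the centres into blocks with equal parameters. Their Theorem 1 shows that a multi-round bootstrap Clusters-of-Centres (CoC) algorithm finds it with probability tending to one. The number of centres and the parameters are fixed, the centres are independent, and the number of rounds must be matched to the type-II error of the tests. They also obtain a sufficient separation of order $\sqrt{(\log n)/n}$, where $n$ is the local sample size. They leave open a growing number of centres, a data-driven threshold, and dependent centres.

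The closest optimality results concern Gaussian mixtures with independent noise. For $K$ points in fixed dimension, the exact recovery threshold for the squared separation is $8\log K$ with two components (Ndaoud, 2022) or with few components of equal size (Chen and Yang, 2021). Chen and Yang (2026) allow unequal sizes, provided that each is at least of order $K/\log K$. Even, Giraud and Verzelen (2024) treat any number of balanced components, up to a constant factor in the separation. These papers also cover high dimension, which we do not. Tests have been used to cluster with an unknown number of groups by Vogt and Schmid (2017) and, for heteroscedastic data, by Pastor et al. (2026). We know of no earlier result that gives the order of the minimax error probability over arbitrary partitions, or a sharp threshold under unknown dependence.

**Overview of contributions.** We (i) give a finite-sample recovery guarantee for any number of independent centres and any partition (Theorem 1); (ii) give one that needs no independence (Theorem 2); (iii) prove matching lower bounds, which identify both minimax risks and hence the price of dependence (Theorem 3 and Corollary 1); and (iv) obtain sharp thresholds when the sample sizes differ arbitrarily (Proposition 1).

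**Notations.** The dimension $p$ is fixed. We write $\|x\|$ for the Euclidean norm, $|x|_A=(x^\top A^{-1}x)^{1/2}$, and $\preceq$ for the semidefinite order. Positive constants $c,C$ may change from line to line. They depend only on $p$ and, where it is used, on the constant $\kappa$ below. The symbol $\asymp$ means equality up to such constants. Let $\bar\Phi$ be the standard normal tail and $\bar F(x)=\mathbb P(\|G\|>x)$ for $G\sim\mathcal N(0,I_p)$. Given a level $\alpha\in(0,1/2]$, define $z_N\le q_N$ for $N\ge1$, and $\lambda$, by
$$\bar\Phi(z_N)=\bar F(q_N)=\alpha/N,\qquad \lambda=\log(K/\alpha).$$

### 1.1 Problem Setup

There are $K\ge2$ centres. Centre $k$ has a parameter $\theta_k\in\mathbb R^p$ and a sample of size $n_k$. It sends an estimate $\hat\theta_k$ and an estimate $\hat\Sigma_k$ of a positive definite matrix $\Sigma_k$. In the notation of Debaly et al., $\Sigma_k=n_k^{-1}V_k^{-1}Q_kV_k^{-1}$. Equality of parameters defines a partition $\mathcal P$ with $L$ blocks, which may have any sizes.

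Put $\sigma^2=\max_k\|\Sigma_k\|_{\rm op}$ and $\hat\sigma^2=\max_k\|\hat\Sigma_k\|_{\rm op}$. We measure separation by
$$\Delta=\min\frac{\|\theta_j-\theta_k\|}{\sigma},\qquad \gamma=\min|\theta_j-\theta_k|_{\Sigma_j},\qquad \delta=\min|\theta_j-\theta_k|_{\Sigma_j+\Sigma_k}.$$
The minima run over ordered pairs with $\theta_j\ne\theta_k$ and are infinite if $L=1$. When every $\Sigma_k=\sigma^2I_p$, we have $\gamma=\Delta$ and $\delta=\Delta/\sqrt2$. We use the following assumptions.

* **(B1)** On a possibly enlarged probability space there are vectors $G_1,\dots,G_K$, each $\mathcal N(0,I_p)$, such that with probability at least $1-\beta$, for all $k$,
$$\|\Sigma_k^{-1/2}(\hat\theta_k-\theta_k)-G_k\|\le\epsilon\sqrt\lambda,\qquad (1-\epsilon)\Sigma_k\preceq\hat\Sigma_k\preceq(1+\epsilon)\Sigma_k .$$
* **(B2)** The vectors $G_1,\dots,G_K$ are independent.
* **(B3)** For some $\kappa\ge1$ and all $k$, $\Sigma_k\succeq\kappa^{-1}\sigma^2I_p$.

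**On assumptions (B1)–(B3).** Assumption (B1) quantifies asymptotic normality and places no restriction on dependence. Gaussian estimates with known covariances have $\epsilon=\beta=0$. For logistic regression, Section 4.2 gives $\beta=\alpha$ and $\epsilon$ of order $\sqrt{\lambda/n}$, where $n=\min_kn_k$. Assumption (B3) says that the centres have comparable precision. It is relaxed at the end of Section 2.

**Paper structure.** Section 2 presents the algorithms and the results, and Section 3 concludes. Section 4 contains the proofs and an example.

## 2 On the Recovery of the Partition

### 2.1 Fusion Statistics and a Pilot Count

For a set $S$ of centres and $j\notin S$, let
$$\hat\Sigma_S=\Big(\sum_{k\in S}\hat\Sigma_k^{-1}\Big)^{-1},\qquad \hat\theta_S=\hat\Sigma_S\sum_{k\in S}\hat\Sigma_k^{-1}\hat\theta_k,\qquad \hat T(j,S)=|\hat\theta_j-\hat\theta_S|_{\hat\Sigma_j+\hat\Sigma_S}.$$
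Thus $\hat T(j,S)^2$ is the Wald statistic for adding $j$ to $S$.

The cutoffs use a rough count of the blocks. Scan the centres in order, and keep a centre if its estimate is farther than $\hat\sigma\sqrt\lambda$ from all estimates already kept. Let $\hat L$ be the number kept.

### 2.2 Golden-Partition Recovery for Independent Centres

The first algorithm follows the sequential pattern of the one-shot CoC algorithm of Debaly et al. What is new is that the level of a test and its priority both depend on the size of the cluster.

> **Algorithm 1.** Let $m=\lceil\lambda\rceil+2$. A cluster $S$ has *rank* 1 if $|S|=1$, rank 2 if $2\le|S|<m$, and rank 3 if $|S|\ge m$. Set $t_1=q_{\hat L}$, $t_2=q_{m\hat L}$ and $t_3=q_K$. Start with the cluster $\{1\}$. For $j=2,\dots,K$:
> 1. A current cluster $S$ *accepts* $j$ if $\hat T(j,S)\le t_{\operatorname{rank}(S)}$.
> 2. If no cluster accepts $j$, create the cluster $\{j\}$.
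> 3. Otherwise take the accepting clusters of highest rank, and add $j$ to one of them with smallest $\hat T(j,S)$.

**Theorem 1.** *Assume (B1)–(B3). If*
$$\gamma\ge2z_K\qquad\text{and}\qquad\delta\ge q_L+z_L,\tag{1}$$
*then the output $\hat{\mathcal C}$ of Algorithm 1 satisfies*
$$\mathbb P(\hat{\mathcal C}\ne\mathcal P)\le Ce^{C\epsilon\lambda}\alpha+\beta.\tag{2}$$

**Comment on Theorem 1.** The first condition in (1) allows $K$ centres to be classified among known parameters. The second allows a homogeneous pair to be told from two singletons, $L$ times. The required distance between parameters is of order $\sqrt{\log(K/\alpha)/n}$, with no factor $\log n$.

In the logistic example the bound (2) is $O(\alpha)$ whenever $\lambda^3=O(n)$. If $K\to\infty$ and only $\log K=o(n)$ holds, the choice $\alpha=K^{-\eta}$ still makes (2) tend to zero. Since $\eta>0$ is arbitrary, the first-order constants below are preserved.

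### 2.3 Golden-Partition Recovery for Dependent Centres

Under a common shock, pooling need not reduce the error of a cluster's estimate. We therefore represent a cluster by its first member, as in the leader algorithm of Hartigan (1975).

> **Algorithm 2.** Centre 1 is a *leader*. For $j=2,\dots,K$, find a current leader $k$ minimising $\|\hat\theta_j-\hat\theta_k\|$. If this distance is at most $\hat\sigma(q_K+q_{\hat L})$, add $j$ to the cluster of $k$. Otherwise make $j$ the leader of a new cluster.

**Theorem 2.** *Assume only (B1). If*
$$\Delta\ge\Delta_{\rm dep}(\alpha):=2z_L+\max\{2z_K,\ q_K+q_L\},$$
*then the output of Algorithm 2 satisfies (2), with $C$ depending only on $p$.*

**Comment on Theorem 2.** Nothing about the cross-centre covariances is known or estimated.

For fixed $K$, Algorithm 2 gives the conclusion of Theorem 1 of Debaly et al. without their assumptions (A4), (A6) and (A7). Their remaining assumptions imply that $\hat\theta_k-\theta_k=O_p(n^{-1/2})$ and that $\sqrt n\hat\sigma$ has a positive limit in probability, even if some $Q_k$ is singular. The acceptance radius is then of order $\sqrt{\log(1/\alpha_n)/n}$. Recovery follows for any $\alpha_n\to0$ such that this radius is of smaller order than the smallest gap between distinct parameters.

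### 2.4 Minimax Risk and Detectability Thresholds

Let $\hat\theta_k\sim\mathcal N(\theta_k,\sigma^2I_p)$ with $\sigma$ known. Any known common covariance reduces to this case. For independent centres, define
$$R_{\rm ind}(K,L,d)=\inf_{\hat{\mathcal C}}\ \sup\ \mathbb P(\hat{\mathcal C}\ne\mathcal P).$$
The supremum is over all parameters with at most $L$ blocks and $\Delta\ge d$. The infimum is over all procedures, including those that know $L$ and $d$. Define $R_{\rm dep}$ in the same way, with the supremum also over all joint laws having these marginals. Put
$$\Delta_{\rm ind}(\alpha)=\max\{2z_K,\ \sqrt2\,(q_L+z_L)\}.$$

**Theorem 3.** *There are $c,C>0$, depending only on $p$, such that for all $3\le L\le K$ and $0<\alpha\le1/2$,*
$$c\alpha\le R_{\rm ind}\big(K,L,\Delta_{\rm ind}(\alpha)\big)\le C\alpha,\qquad c\alpha\le R_{\rm dep}\big(K,L,\Delta_{\rm dep}(\alpha)\big)\le C\alpha.$$

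Both risks are nonincreasing in $d$, so this determines their order at every separation.

**Corollary 1.** *Consider any sequence of triples $(K,L,d)$ with $3\le L\le K$.*

1. *$R_{\rm ind}\to0$ if and only if*
$$d^2-8\log K+4\log\log K\to\infty\quad\text{and}\quad d^2-16\log L-4(p-3)\log\log L\to\infty.$$
2. *If $L=K$, then $R_{\rm dep}\to0$ if and only if $d^2-32\log K-8(p-3)\log\log K\to\infty$.*
3. *Let $K\to\infty$ and $d^2=A(\sqrt{\log K}+\sqrt{\log L})^2$. Then $R_{\rm dep}\to0$ if $A>8$, and $R_{\rm dep}$ stays bounded away from zero if $A<8$.*

**Comment (the price of dependence).** For given parameters, $\Delta^2$ is proportional to the local sample size. With $L=K^a$, unknown dependence therefore multiplies the required sample size asymptotically by
$$\frac{(1+\sqrt a)^2}{\max(1,2a)}.$$
This factor is $1$ at $a=0$, peaks at $3/2+\sqrt2\approx2.91$ at $a=1/2$, and equals $2$ at $a=1$. For $L=K$ the lower bound holds already for jointly Gaussian estimates, which is the model of dependence discussed by Debaly et al.

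### Extension to arbitrary centre sample sizes

We now let the sample sizes differ arbitrarily and consider all partitions. Two rules are needed.

*Rule A (independent centres).* Order the centres so that $n_1\ge\dots\ge n_K$, and form leaders sequentially. A leader $k$ is *available* to $j$ if
$$\sqrt{n_j}\,\|\hat\theta_k-\hat\theta_{k'}\|>q_K/(5\kappa^{3/2})\quad\text{for every other current leader }k'.$$
Centre $j$ joins the available leader with smallest $\hat T(j,\{k\})$ if that value is at most $q_K$. Otherwise it becomes a leader.

*Rule B (dependent centres).* Link two centres if their confidence ellipsoids $\{x:|x-\hat\theta_k|_{\hat\Sigma_k}\le q_K\}$ meet, and return the connected components. The relevant separation is
$$\omega=\min_{\theta_j\ne\theta_k}\ \min_{x}\ \max\{|x-\theta_j|_{\Sigma_j},|x-\theta_k|_{\Sigma_k}\}.$$

**Proposition 1.** *(a) Assume (B1), (B2) and $\kappa^{-1}I_p\preceq n_k\Sigma_k\preceq\kappa I_p$ for all $k$. If $\delta\ge q_K+z_K$, Rule A satisfies (2).*

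*(b) Assume (B1). If $\omega\ge2q_K$, Rule B satisfies (2).*

*(c) Fix any positive definite $\Sigma_1,\dots,\Sigma_K$ and let $\hat\theta_k\sim\mathcal N(\theta_k,\Sigma_k)$. The minimax risk is at least $c\alpha$ over $\{\delta\ge q_K+z_K\}$ under independence, and over $\{\omega\ge2z_K\}$ under arbitrary dependence.*

The first-order thresholds are thus $\delta^2=8\log K$ and $\omega^2=8\log K$, whatever the sample sizes.

## 3 Concluding Remarks

One transmission of summaries is enough to recover the partition with an error probability of optimal order, with or without independence. The bound (2) also applies to inference after clustering: a confidence procedure that is valid for the true blocks loses at most that much coverage when run on the estimated ones.

The results are theoretical, and we report no numerical experiments. The constants come from packing arguments, and we have not tried to control their growth in $p$ and $\kappa$. We do not determine the thresholds for growing $p$, or for jointly Gaussian dependence with $L=K^a$ and $0<a<1$. We also do not know whether Proposition 1(a) has an analogue without a bound on condition numbers.

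## 4 Supplementary material

### 4.1 Proofs of the main results

We may assume that $\alpha\le\alpha_0$ and $\epsilon\le\epsilon_0$ for small constants $\alpha_0,\epsilon_0$. Otherwise the right side of (2) exceeds one for large $C$, and the lower bounds follow by monotonicity from the case $\alpha=\alpha_0$.

Write $A\lesssim B$ for $A\le Ce^{C\epsilon\lambda}B$. Put $\xi_k=\Sigma_k^{1/2}G_k$ and $X_k=\theta_k+\xi_k$. Let $\Omega$ be the event on which the bounds in (B1) hold and $\max_k\|G_k\|\le q_K$. Then $\mathbb P(\Omega^c)\le\alpha+\beta$.

For $x\ge1$,
$$\bar\Phi(x)\asymp x^{-1}e^{-x^2/2},\qquad \bar F(x)\asymp x^{p-2}e^{-x^2/2}.\tag{3}$$
Both hazard rates are therefore of order $x$ on $[1,\infty)$, and they are bounded on $(-\infty,1]$. Integrating them gives, for $H\in\{\bar\Phi,\bar F\}$, $x\ge1$ and $h\ge0$,
$$H(x-h)\le e^{Cxh}H(x),\qquad |q_N^2-q_{N'}^2|\le C|\log(N/N')|.\tag{4}$$
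With $\mu=\log(N/\alpha)$, (3) also gives
$$z_N^2=2\mu-\log\mu+O(1),\qquad q_N^2=2\mu+(p-2)\log\mu+O(1).\tag{5}$$
In particular $q_N-z_N\le C$, and every cutoff above is at most $C\sqrt\lambda$. Finally, projection on $v$ shows that
$$\mathbb P(\|v+G\|\le t)\le\bar\Phi(\|v\|-t).\tag{6}$$

#### 4.1.1 Two lemmas

In Theorems 1 and 2 we rescale so that $\sigma=1$. The hypotheses of either theorem then give $\Delta\ge c\sqrt\lambda$. Call two distinct blocks *neighbours* if their parameters are within $C_1\sqrt\lambda$, where $C_1$ is a large constant. By comparing volumes, each block has at most $C$ neighbours.

**Lemma 1.** *If $\sigma=1$ and $\Delta\ge c\sqrt\lambda$, then $\hat L\asymp L$ on $\Omega$. Consequently $|q_{N\hat L}-q_{NL}|\le C/q_{NL}$ on $\Omega$, for all $N\ge1$.*

*Proof.* On $\Omega$, $\hat\sigma\asymp1$ and $\|\hat\theta_k-\theta_k\|\le C\sqrt\lambda$ for all $k$. The kept estimates from one block are $c\sqrt\lambda$-separated and lie in a ball of radius $C\sqrt\lambda$, so $\hat L\le CL$. Every block parameter is within $C\sqrt\lambda$ of a kept estimate. A ball of that radius contains at most $C$ block parameters, so $L\le C\hat L$. The last claim follows from (4). ∎

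For a unit vector $u$, write $g=xu+y$ with $y\perp u$, and define the ellipsoid
$$\mathcal E(a,u)=\{g:\ x^2+\tfrac34\|y\|^2\le a^2\}.$$

**Lemma 2.** *(a) For $a\ge0$, $\mathbb P(G\notin\mathcal E(a,u))\le C\bar\Phi(a)$.*

*(b) If $0\le b\le a$, $g\in\mathcal E(a,u)$ and $g'\in\mathcal E(b,u)$, then $\|g-g'\|+u^\top g\le2a+b$.*

*(c) If $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I_p$, and $A$ is closed and convex, then $\mathbb P(\xi\notin A)\le2\,\mathbb P(G\notin A)$.*

*Proof.* (a) Given $y$, the probability is $2\bar\Phi(s)$, where $s=(a^2-\frac34\|y\|^2)_+^{1/2}\ge a-\|y\|$. Since $\bar\Phi(s)\asymp(1+s)^{-1}e^{-s^2/2}$ for $s\ge0$, this is at most $C\bar\Phi(a)(1+\|y\|)e^{3\|y\|^2/8}$. The last two factors have finite joint expectation.

(b) Write $g=xu+y$ and $g'=x'u+y'$. Then $\frac34\|y\|^2\le2(a-x)\,a$ and $\frac34\|y'\|^2\le(b+x')(b-x')$. By the Cauchy–Schwarz inequality,
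$$\tfrac34\|y-y'\|^2\le\{2(a-x)+b+x'\}(a+b-x').$$
As $b-x'\le2a$, we have $a+b-x'\le\frac34(2a+b-x')$. Therefore
$$\|y-y'\|^2\le(2a+b-2x+x')(2a+b-x')=(2a+b-x)^2-(x-x')^2,$$
which is the claim.

(c) Write $G=\xi+\xi'$ with $\xi'$ an independent centred Gaussian vector. If $\xi\notin A$, one of $\xi\pm\xi'$ is outside $A$, and both have the law of $G$. ∎

#### 4.1.2 Proof of Theorem 1

**Step 1: reduction to Gaussian statistics.** Define $\Sigma_S$, $X_S$ and $T(j,S)$ as in Section 2.1, from $(X_k,\Sigma_k)$ in place of $(\hat\theta_k,\hat\Sigma_k)$. Let $S$ lie in one block, with parameter $\vartheta$.

By (B3), the average of the $\Sigma_k^{-1}$ over $S$ has its spectrum in $[1,\kappa]$. Hence the weights $\Sigma_S\Sigma_k^{-1}$ have norm at most $C/|S|$, and on $\Omega$ their estimates differ from them by at most $C\epsilon/|S|$. It follows that on $\Omega$,
$$\|X_S-\vartheta\|\le C\sqrt\lambda,\qquad\|\hat\theta_S-X_S\|\le C\epsilon\sqrt\lambda.$$
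For $C_1$ large, $S$ can therefore accept $j$ on $\Omega$ only if it lies in the block of $j$ or in a neighbouring block. For such $S$,
$$|\hat T(j,S)-T(j,S)|\le h:=C\epsilon\sqrt\lambda\quad\text{on }\Omega.$$

Suppose that the first mistake is made at centre $j$. The current clusters are then the nonempty intersections of the true blocks with $\{1,\dots,j-1\}$. These sets are deterministic, so each $X_j-X_S$ is exactly Gaussian. Let $S_j$ be the intersection for the block of $j$, with rank 0 if it is empty. Either $S_j$ is nonempty and rejects $j$, or $j$ joins a set $S$ from one of at most $C$ neighbouring blocks, with $\operatorname{rank}(S)\ge\operatorname{rank}(S_j)$. Steps 2–5 cover these cases, always on $\Omega$.

**Step 2: $S_j$ rejects $j$.** The statistic $T(j,S_j)$ has the law of $\|G\|$. The numbers of centres $j$ for which $S_j$ has rank 1, 2 and 3 are at most $N=L$, $mL$ and $K$, respectively. By Lemma 1, rejection implies $T(j,S_j)>q_N-C/q_N-h$. By (4) this has probability $\lesssim\alpha/N$. The total is $\lesssim\alpha$.

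**Step 3: $S$ has rank 1.** Then $j$ is one of the first two members of its block, which leaves at most $CL$ pairs $(j,S)$. By (6), (1), Lemma 1 and (4), each acceptance has probability at most $\bar\Phi(z_L-C/q_L-h)\lesssim\alpha/L$.

**Step 4: $S$ has rank at least 2, and $S_j$ has rank at most 2.** There are at most $CmL$ such pairs. For $k\in S$, (B3) gives $\Sigma_S\preceq\frac{\kappa}{\kappa+1}\Sigma_k$ and $\Sigma_j\preceq\kappa\Sigma_k$. Hence
$$\Sigma_j+\Sigma_S\preceq\Sigma_j+\tfrac{\kappa}{\kappa+1}\Sigma_k\preceq(1+c_0)^{-2}(\Sigma_j+\Sigma_k),\qquad (1+c_0)^{-2}:=1-(1+\kappa)^{-2}.$$
So $r:=|\theta_j-\vartheta|_{\Sigma_j+\Sigma_S}\ge(1+c_0)\delta$. The second matrix inequality holds for all $j,k$, so also $\gamma\ge(1+c_0)\delta$.

If $S$ has rank 2, then $t_2\le q_L+C\sqrt{\log m}\le\delta/2+C\sqrt{\log m}$, and
$$r-t_2\ge(\tfrac12+c_0)\delta-C\sqrt{\log m}.$$
If $S$ has rank 3, then $\Sigma_S\preceq(\kappa/m)\Sigma_j$ and $t_3\le\gamma/2+C$, and
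$$r-t_3\ge(\tfrac12-\kappa/m)\gamma-C\ge(\tfrac12-\kappa/m)(1+c_0)\delta-C.$$
Now $\delta\ge\gamma/\sqrt{1+\kappa}\ge c\sqrt\lambda$ and $\delta/2\ge z_L$. For $\alpha_0$ and $\epsilon_0$ small, both margins are thus at least $z_L+c\sqrt\lambda+h$. By (6), each acceptance has probability at most $\bar\Phi(z_L+c\sqrt\lambda)\le e^{-c\lambda}\alpha/L$. The total is at most $Cme^{-c\lambda}\alpha\le C\alpha$.

**Step 5: $S$ and $S_j$ both have rank 3.** There are at most $CK$ such pairs, and the mistake requires $T(j,S)\le T(j,S_j)+2h$. Put
$$g=\Sigma_j^{-1/2}(X_{S_j}-\theta_j),\qquad g'=\Sigma_j^{-1/2}(X_S-\vartheta),\qquad v=\Sigma_j^{-1/2}(X_S-X_{S_j}),$$
and $W=\|g\|+\|g'\|$. These are independent of $G_j$, and $\|v\|\ge\gamma-W\ge2z_K-W$. The vectors $g,g'$ are centred Gaussian with covariance at most $(\kappa/\lambda)I_p$. Thus $\mathbb Ee^{A\sqrt\lambda W}$ is bounded by a constant for each constant $A$. Since $z_K\ge\sqrt\lambda$, Markov's inequality gives $\mathbb P(W>z_K)\le Ce^{-\lambda}=C\alpha/K$.

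On $\Omega$ we have $\|G_j-g\|\le C\sqrt\lambda$, so the mistake implies
$$\|G_j-g-v\|^2\le(1+\kappa/m)(\|G_j-g\|+2h)^2\le\|G_j-g\|^2+C(1+\epsilon\lambda).$$
If $W\le z_K$, then $\|v\|\ge z_K$. Expanding the square and dividing by $2\|v\|$ gives
$$v^\top G_j/\|v\|\ge z_K-2W-C(1+\epsilon\lambda)/z_K.$$
Given $(g,g')$, the left side is standard normal. By (4) the conditional probability is $\lesssim e^{C\sqrt\lambda W}\alpha/K$, and its expectation is $\lesssim\alpha/K$.

Adding Steps 2–5 and $\mathbb P(\Omega^c)$ proves (2). ∎

#### 4.1.3 Proof of Theorem 2

Let $h=C\epsilon\sqrt\lambda+C/q_L$. On $\Omega$, each distance $\|\hat\theta_j-\hat\theta_k\|$ is within $h$ of $\|X_j-X_k\|$. By Lemma 1 the acceptance radius is within $h$ of $q_K+q_L$. For $C_1$ large, estimates from distinct blocks that are not neighbours are farther apart than this radius.

Call the first centre of each block a *true leader*. Let $\mathcal D_j$ be the set of unit vectors pointing from $\theta_j$ to the parameters of neighbouring blocks, so $|\mathcal D_j|\le C$. Consider the following requirements.

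* For every centre $j$ and $u\in\mathcal D_j$: $\ \xi_j\in\mathcal E(z_K,u)$.
* For every true leader $k$: $\ \|\xi_k\|\le q_L-2h$.
* For every true leader $k$ and $u\in\mathcal D_k$: $\ \xi_k\in\mathcal E(z_L,u)$ and $u^\top\xi_k\le z_L-3h$.

Each requirement involves only one centre. By Lemma 2(a), Lemma 2(c) and (4), one of the first kind fails with probability at most $C\alpha/K$, and any other with probability $\lesssim\alpha/L$. By the union bound, all hold outside an event of probability $\lesssim\alpha$.

Assume that they hold, together with $\Omega$, and that no mistake precedes centre $j$. The current leaders are then true leaders. Let $k'$ be a current leader of a neighbouring block, in direction $u\in\mathcal D_j$. Since $-u\in\mathcal D_{k'}$,
$$\|X_j-X_{k'}\|\ge u^\top(X_{k'}-X_j)\ge\Delta-z_L+3h-u^\top\xi_j.\tag{7}$$

If $j$ is a true leader, the right side of (7) is at least $\Delta-2z_L+6h\ge q_K+q_L+6h$. So $j$ starts a new cluster.

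Otherwise let $k$ be the true leader of its block. Then $\|X_j-X_k\|\le q_K+q_L-2h$, so $k$ is within the acceptance radius. By (7), the inequality $\Delta\ge2z_K+2z_L$ and Lemma 2(b),
$$\|X_j-X_{k'}\|\ge2z_K+z_L-u^\top\xi_j+3h\ge\|X_j-X_k\|+3h.$$
So $k$ is the unique nearest leader, and $j$ joins it. Induction on $j$ completes the proof. ∎

#### 4.1.4 Proof of Theorem 3

Both thresholds are nondecreasing in $L$. The upper bounds therefore follow from Theorems 1 and 2 with $\kappa=1$ and $\epsilon=\beta=0$.

For the lower bounds take $\sigma=1$ and write $X_k$ for the observations. Each threshold is the maximum of two values. It suffices to prove that the risk is at least $c\alpha$ at each of the four values. We use two devices.

*Replication.* Let $J=\lfloor L/3\rfloor\ge L/5$ and $M=\lfloor K/L\rfloor\ge K/(2L)$, so that $J(M+2)\le K$. Suppose that a prior on a group of at most $M+2$ centres has bounded parameters, at most two blocks, and Bayes error at least $\rho$. Take $J$ independent copies, translated far apart, and put any remaining centres in one further distant block. There are at most $2J+1\le L$ blocks. The posterior factorises over the groups, so every procedure succeeds with probability at most $(1-\rho)^J$. It is thus enough to obtain $\rho\ge c\alpha/L$.

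*Completion.* Let $\nu$ be a measure of mass $\pi$ whose marginals satisfy $\nu_k\le P_k$, for given probability measures $P_k$. If $\pi<1$, then
$$P=\nu+(1-\pi)\bigotimes_k\frac{P_k-\nu_k}{1-\pi}$$
is a probability measure with marginals $P_k$, and $P\ge\nu$. If $\pi=1$, take $P=\nu$. Arranging rare events under fixed marginals is a classical idea; see Lai and Robbins (1976).

**Step 1: independence, $d=2z_K$.** Fix two points at distance $d$ and assign them to centres 1 and 2. Assign one of the two points to each other centre by a fair coin. The Bayes rule succeeds with probability $(1-\bar\Phi(d/2))^{K-2}\le e^{-\alpha/3}$.

**Step 2: independence, $d=\sqrt2(q_L+z_L)$.** We allow general covariances here, for later use. For a pair $(j,k)$, put $B=\Sigma_j+\Sigma_k$ and
$$\theta_j=\Sigma_jB^{-1/2}w,\qquad\theta_k=-\Sigma_kB^{-1/2}w.$$
With probability $1/2$ let $w=0$. Otherwise let $w$ be uniform on the sphere of radius $r=q_L+z_L$. In the second case $|\theta_j-\theta_k|_B=r$, which means $\|\theta_j-\theta_k\|=d$ for identity covariances.

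With $Y=B^{-1/2}(X_j-X_k)$, the likelihood ratio of $w$ against $0$ is $\exp(w^\top Y-\|w\|^2/2)$. For $x\ge1$, the first coordinate of a uniform unit vector is at least $1-1/x$ with probability at least $cx^{-(p-1)/2}$. Hence, on $\{\|Y\|\ge q_L\}$, the ratio averaged over the sphere is at least
$$c\,(rq_L)^{-(p-1)/2}e^{rq_L-r^2/2}=c\,(rq_L)^{-(p-1)/2}e^{(q_L^2-z_L^2)/2}\ge c,$$
by (5). The Bayes error is half the integral of the smaller of the two densities. It is therefore at least $c\bar F(q_L)=c\alpha/L$.

When $L=K$, take instead $\theta_j=-\theta_k=w$, $X_j\sim\mathcal N(w,I_p)$ and $X_k=-X_j$. The same calculation applies with $Y=X_j$, and the separation is $2r=\Delta_{\rm dep}(\alpha)$. This proves the remark on jointly Gaussian estimates.

**Step 3: dependence, $d=2z_K+2z_L$.** The idea is that a rare shock shifts two blocks together while one member moves to their apparent midpoint.

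Put $a=z_K$ and $b=z_L$, and fix a unit vector $u$. The group has two centres with fixed labels $+1$ and $-1$, and $M$ *free* centres with independent uniform labels. Write $y_k$ for the labels. Draw an independent uniform sign $s$, and set
$$\theta_k=\{y_k(a+b)+sb\}u.$$
The two blocks are at distance $d$.

For $t\ge0$, the minimum of the densities of $\mathcal N(tu,I_p)$ and $\mathcal N(-tu,I_p)$ has mass $2\bar\Phi(t)$. Let $\Gamma_t$ be its normalisation. For a free centre $i$, let $\Lambda_{i,y}$ be the product law under which $X_i\sim\Gamma_a$ and $X_k-y_k(a+b)u\sim\Gamma_b$ for $k\ne i$. This law depends on neither $s$ nor $y_i$. Define
$$\nu_{s,y}=\frac\alpha K\sum_{i\text{ free}:\ y_i=-s}\Lambda_{i,y}.$$
For $i$ in this sum, $\theta_i=-sau$. The $k$th marginal of $\nu_{s,y}$ is therefore at most
$$\frac\alpha K\Big\{\frac1{2\bar\Phi(a)}+\frac M{2\bar\Phi(b)}\Big\}\mathcal N(\theta_k,I_p)\le\mathcal N(\theta_k,I_p).$$
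Complete $\nu_{s,y}$ to an admissible joint law.

Fix a free centre $i$ and all labels other than $y_i$. The choices $(s,y_i)=(1,-1)$ and $(-1,1)$ give different partitions but share the component $\Lambda_{i,y}$. Under this component, their two error probabilities sum to at least one. Summing over $i$ and the other labels gives
$$\rho\ge2^{-(M+1)}\cdot M2^{M-1}\cdot\frac\alpha K\ge\frac\alpha{8L}.$$

**Step 4: dependence, $d=q_K+q_L+2z_L$.** Here an outlying member of a block is made to look like a singleton.

Put $a=q_K$, $b=q_L$ and $z=z_L$, and take a group of $M+2\ge K/L$ centres. Draw independently a uniform index $i$ in the group, a uniform unit vector $u$, a uniform $U\in[0,1]$, a vector $G\sim\mathcal N(0,I_p)$, and a point $\tau$ uniform on a large ball. Let $\zeta=(1/a+1/b)U$ and $G_\perp=G-(u^\top G)u$. Give probability $1/2$ to each of the following hypotheses.

*One block.* All parameters equal $\tau$. Let $\Lambda^0$ be the conditional law, given $\tau$, of
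$$X_i=\tau+(a+U/a)u,\qquad X_k=\tau-(b+U/b)u\quad(k\ne i).$$
By (3), for $t\ge1$ the density of $\|G\|$ on $[t,t+1/t]$ is at least $ct\bar F(t)$. By rotation invariance, the law of $\pm(t+U/t)u$ is then at most $C\bar F(t)^{-1}\mathcal N(0,I_p)$. Each marginal of $\Lambda^0$ is thus at most
$$C\Big\{\frac{K}{(M+2)\alpha}+\frac L\alpha\Big\}\mathcal N(\tau,I_p)\le\frac{CL}\alpha\,\mathcal N(\tau,I_p).$$

*A block and a singleton.* Let $\theta_i=\tau+du$ and $\theta_k=\tau$ for $k\ne i$. Let $\Lambda^1$ be the conditional law, given $(\tau,i,u)$, of
$$X_i=\theta_i-(z-\zeta/2)u+G_\perp,\qquad X_k=\tau+(z-\zeta/2)u+G_\perp\quad(k\ne i).$$
The variable $z-\zeta/2$ lies in $[0,z]$ and has density at most $2b\le Cz$. On that interval the standard normal density is at least $z\bar\Phi(z)$. So the $k$th marginal of $\Lambda^1$ is at most $(CL/\alpha)\,\mathcal N(\theta_k,I_p)$.

Take $\pi=c\alpha/L$ with $c$ small, and complete $\pi\Lambda^0$ and $\pi\Lambda^1$ to admissible joint laws. Under both components,
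$$X_k=\tau+Z+\mathbf 1\{k=i\}(a+b+\zeta)u\quad\text{for all }k,$$
where only the common shift $Z$, a function of $(u,U,G)$, depends on the hypothesis. For a fixed shift, the total variation distance between the laws of $\tau+Z$ and $\tau$ tends to zero as the ball grows. By dominated convergence we can choose the ball so that the prior averages of $\Lambda^0$ and $\Lambda^1$ are within $1/2$ in total variation. Then $\rho\ge\pi/4\ge c\alpha/L$. ∎

#### 4.1.5 Proof of Corollary 1

By Theorem 3, either risk tends to zero if and only if, for every fixed small $\alpha$, $d$ is eventually at least the corresponding threshold. For $N\ge3$ and $\mu=\log(N/\alpha)$, we have $0\le\log\mu-\log\log N\le\log(1+\log(1/\alpha))$. Also $(q+z)^2=2q^2+2z^2-(q-z)^2$. So (5) gives, uniformly in $N\ge3$,
$$4z_N^2=8\log N-4\log\log N+8\log(1/\alpha)+O(\log\log(1/\alpha)),$$
$$(q_N+z_N)^2=8\log N+2(p-3)\log\log N+8\log(1/\alpha)+O(\log\log(1/\alpha)).$$
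This proves part 1. It also proves part 2, since $\Delta_{\rm dep}(\alpha)=2(q_K+z_K)$ when $L=K$. For fixed $\alpha$, (5) gives $\Delta_{\rm dep}(\alpha)=\sqrt{8\log K}+\sqrt{8\log L}+O(1)$, which proves part 3. ∎

#### 4.1.6 Proof of Proposition 1

(a) Put $t=q_K$. For small $\alpha_0$ and $\epsilon_0$, we have $\delta\ge1.9t$ and, on $\Omega$, $|\hat\theta_k-\theta_k|_{\Sigma_k}\le1.05t$. Let $k,k'$ be in different blocks. Since $|x+y|_{A+B}^2\le|x|_A^2+|y|_B^2$, the error in $\hat\theta_k-\hat\theta_{k'}$ has norm $|\cdot|_{\Sigma_k+\Sigma_{k'}}$ at most $1.5t\le0.8\delta$. The matrix $\Sigma_k+\Sigma_{k'}$ has condition number at most $\kappa^2$. Hence, on $\Omega$,
$$\frac{\|\theta_k-\theta_{k'}\|}{5\kappa}\le\|\hat\theta_k-\hat\theta_{k'}\|\le2\kappa\|\theta_k-\theta_{k'}\|.\tag{8}$$

Suppose that no mistake precedes $j$, so that the current leaders form a deterministic set. If one of them, $k$, is in the block of $j$, then $\sqrt{n_j}\|\theta_k-\theta_{k'}\|\ge\delta/\sqrt\kappa$ for every other leader $k'$. By (8), $k$ is available.

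Now let $k$ be an available leader from another block with $\hat T(j,\{k\})\le t$. By (8), $\theta_k$ is at distance at least $ct/\sqrt{n_j}$ from the parameter of every other leader. Since $n_k\ge n_j$, it is also within $Ct/\sqrt{n_j}$ of $\theta_j$. These two conditions are deterministic, and at most $C$ leaders satisfy them.

For these leaders, and for the leader of the block of $j$, we have $|\hat T-T|\le h=C\epsilon\sqrt\lambda$ on $\Omega$. By (6) and (4), the probability that $\Omega$ holds and the first mistake is at $j$ is at most $\bar F(q_K-h)+C\bar\Phi(z_K-h)\lesssim\alpha/K$. Sum over $j$.

(b) By (4), $\max_k\|G_k\|<q_K-C\epsilon\sqrt\lambda$ outside an event of probability $\lesssim\alpha$. When this and $\Omega$ hold, the $k$th ellipsoid contains $\theta_k$ and lies in $\{x:|x-\theta_k|_{\Sigma_k}<2q_K\}$. Two ellipsoids then meet exactly when the two parameters are equal.

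(c) Replicate over $\lfloor K/2\rfloor$ distant pairs. It suffices to obtain a Bayes error of $c\alpha/K$ in each pair $(j,k)$. Under independence, this is Step 2 of the proof of Theorem 3 with $K$ in place of $L$.

Under dependence, fix a unit vector $u$ and put $v_k=\Sigma_ku/(u^\top\Sigma_ku)^{1/2}$. Compare $(\theta_j,\theta_k)=(0,0)$ with $(2z_Kv_j,-2z_Kv_k)$. In the second configuration, $|x-\theta_j|_{\Sigma_j}\ge2z_K$ if $u^\top x\le0$, and $|x-\theta_k|_{\Sigma_k}\ge2z_K$ otherwise. So $\omega\ge2z_K$. For each centre, the minimum of its two possible densities has mass $2\alpha/K$. Let $\nu$ be $2\alpha/K$ times the product of the two normalised minima, and complete $\nu$ under each configuration. Both joint laws dominate $\nu$, so the Bayes error is at least $\alpha/K$. ∎

### 4.2 Example: logistic regression

**Proposition 2.** *Suppose that centre $k$ holds $n_k\ge n$ i.i.d. observations from a logistic regression with parameter $\theta_k$. Assume that $\|\theta_k\|\le B$ and that the covariate vector $x$ satisfies $\|x\|\le B$ and $\mathbb E[xx^\top]\succeq B^{-1}I_p$ at every centre. Let $\hat\theta_k$ be the maximum likelihood estimator, $V_k$ the Fisher information, and $\hat V_k$ the average observed information at $\hat\theta_k$. Put $\Sigma_k=(n_kV_k)^{-1}$ and $\hat\Sigma_k=(n_k\hat V_k)^{-1}$.*

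*If $\lambda\le cn$, then (B1) holds with $\beta=\alpha$ and $\epsilon=C\sqrt{\lambda/n}$, where $c,C$ depend on $p$ and $B$. If the centres are independent, (B2) holds as well.*

*Proof.* The spectrum of $V_k$ lies in $[c,C]$. Let $U_k$ be the score at $\theta_k$ divided by $\sqrt{n_k}$. Let $H_k(\theta)$ be the average observed information, which is $C$-Lipschitz in $\theta$. By Hoeffding's inequality, outside an event of probability $e^{-\lambda}/2$,
$$\|U_k\|\le C\sqrt\lambda,\qquad\|H_k(\theta_k)-V_k\|_{\rm op}\le C\sqrt{\lambda/n_k}.$$
The average negative log-likelihood is convex. Under these bounds it is strongly convex on a ball of fixed radius around $\theta_k$. So its minimiser exists, and $\|\hat\theta_k-\theta_k\|\le C\sqrt{\lambda/n_k}$. The Lipschitz bound and a Taylor expansion of the score give
$$\|\hat V_k-V_k\|_{\rm op}\le C\sqrt{\lambda/n_k},\qquad\|\Sigma_k^{-1/2}(\hat\theta_k-\theta_k)-V_k^{-1/2}U_k\|\le C\lambda/\sqrt{n_k}.$$

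We now use Theorem 1.1 of Zaitsev (1987), in the coupling form given by the theorem of Strassen (1965). Let $S$ be a sum of independent centred vectors in $\mathbb R^p$ of norm at most $\tau$, and let $t>0$. Then $S$ can be coupled with a centred Gaussian vector $S'$ of the same covariance so that $\mathbb P(\|S-S'\|>t)\le C_pe^{-c_pt/\tau}$.

Apply this to $S=V_k^{-1/2}U_k$, with $\tau=C/\sqrt{n_k}$ and $t$ a large multiple of $\lambda/\sqrt{n_k}$. We obtain $G_k\sim\mathcal N(0,I_p)$ with $\|S-G_k\|\le C\lambda/\sqrt{n_k}$ outside an event of probability $e^{-\lambda}/2$. Generate each $G_k$ from its conditional law given $U_k$, using fresh randomness. Independent centres then give independent $G_k$. A union bound over the centres leaves a failure probability of at most $Ke^{-\lambda}=\alpha$. ∎
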